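# Mechanisms for a No-Regret Agent: Optimal Rates Without Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal and an agent interact for $T$ periods while the state of the world varies arbitrarily. Camara, Hartline, and Johnsen (2020) showed that the principal can do without a common prior if the agent's counterfactual internal regret $\epsilon$ is small. They asked whether their bounds are tight, and whether the exponential dependence on the number of policies in their first theorem can be removed. We answer both questions under their assumptions. A principal who knows the agent's information can guarantee regret $O(\epsilon+\sqrt{\log m/T})$ against $m$ benchmark policies, whatever the numbers of states, policies, and responses. This is optimal. Against an uninformed agent, with $n$ policies and $k$ responses, the statistical term is $O(\sqrt{n\log k/T})$. For long horizons, we prove that $\Omega(\sqrt{n/T})$ is unavoidable. We also remove the number of states from the bound for an informed agent.

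## 1 Introduction

A designer who commits to a policy must predict how others will react to it. Classical mechanism design derives this prediction from a prior that all participants share. When the interaction is repeated, one may hope that data can take the place of the prior.

Camara, Hartline, and Johnsen (2020), henceforth CHJ, showed that it can, even if the states are adversarial. They assume that the agent has low *counterfactual internal regret* (CIR): whatever information her behavior reveals under one mechanism, she also exploits under the others. The principal then performs nearly as well as he would have under the best fixed policy, taking into account how the agent would have reacted to that policy.

This paper asks how much data is needed. The bounds of CHJ require a horizon exponential in the number of states and, when the principal knows the agent's information, exponential in the number of policies. We show that the number of states is irrelevant, and we determine the correct dependence on the number of policies.

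**Running Example.** In each period a fund manager (the principal) selects one of $n$ assets, $p$. An evaluator (the agent) then names a reference asset $r$. The state $y\in\{0,1\}^n$ lists the returns. The evaluator earns $y_r$. The manager is paid for relative performance and earns $(1+y_p-y_r)/2$.

This game satisfies the assumptions of the first two theorems of CHJ, but it has $2^n$ states. Their bounds become informative after a number of periods doubly exponential in $n$. Ours need $O(\log n)$ periods if the manager knows the evaluator's information, and $O(n\log n)$ periods if she has none.

**Forecasts and Tests.** Earlier mechanisms forecast the state and treat the forecast as a prior. However, the principal needs only one thing: whenever a benchmark policy beats him, the agent must have a profitable deviation of comparable size. We use the minimax theorem to fix these deviations before play begins. The principal's shortfall, net of the gains from the deviations, is then a sum of scalar terms, which we call a *test*. Keeping many tests small at once costs only the square root of the logarithm of their number.

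**Main Results.** Let there be $n$ policies, $k$ responses, and $m\ge2$ benchmark policies, and let $\mathcal Y$ be the state space. Let $\epsilon$ bound the agent's CIR. For a principal with oracle access to the agent's information, theorem 1 of CHJ gives regret

$$
O(\bar\epsilon)+\frac1{\bar\epsilon}\left(O(\epsilon)+\tilde O\Big(T^{-1/4}\sqrt{|\mathcal Y|\,\delta^{1-|\mathcal Y|}\,k^{(m+n)/2}}\Big)+O(\delta^{1/2})\right),
$$

where $\bar\epsilon$ and $\delta$ are parameters. In a fixed game, the best tuning yields roughly $\sqrt\epsilon+T^{-1/(8|\mathcal Y|)}$. Under the same assumptions, our theorem 1 gives

$$
\underbrace{O(\epsilon)}_{\text{agent's regret}}+\underbrace{O\Big(\sqrt{\log m/T}\Big)}_{\text{statistical error}}. \tag{1}
$$

Both terms are optimal (proposition 1).

Next, suppose there is no oracle, but the agent is uninformed in the sense that her external regret is at least $-\tilde\epsilon$. Theorem 2 gives

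$$
\underbrace{O(\epsilon)}_{\text{agent's regret}}+\underbrace{O(\tilde\epsilon)}_{\text{agent's information}}+\underbrace{O\Big(\sqrt{(n\log k+\log m)/T}\Big)}_{\text{statistical error}}. \tag{2}
$$

Theorem 3 shows that the polynomial dependence on $n$ is necessary. With four responses, two benchmarks, and $T\gtrsim n^3$, every mechanism has regret $\Omega(\sqrt{n/T})$ against some agent whose $\epsilon$ and $\tilde\epsilon$ are only $O(n\log T/T)$. In the bounds of CHJ, large policy spaces hurt only the principal with an oracle. The optimal rates are ordered the other way.

Finally, for an agent with arbitrary private information, theorem 4 keeps the cost of informational robustness that appears in CHJ. It makes the remaining error linear in $\epsilon$, of order $T^{-1/2}$ up to a logarithm, and independent of the number of states.

**Additional Related Work.** The closest work after CHJ is by Collina, Roth, and Shao (2024). They use the unbiased forecasts of Noarov et al. (2023) to obtain bounds that are linear in $|\mathcal Y|$, for agents without useful private information. Their hypotheses differ from those used here. Their principal issues recommendations, on which the agent's regret is conditioned. They need no convexity assumption, and for linear contracts and binary persuasion they need no alignment assumption. They do not treat the informed principal. Lin and Chen (2025) obtain tight bounds for learning agents under a common prior. Chassang (2013) applies approachability to prior-free contracting.

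We borrow several tools. The algorithm that controls the tests is approachability (Blackwell 1956) with an exponential potential, in the form given by Lee et al. (2022). Adding the agent's gain from a deviation to the designer's objective gives the *strategic virtual objective* of Brooks and Du (2024). Our lower bounds use two devices from CHJ: a learner with the state sequence built into it, and a first-period policy with permanent effects. Cutting a sequence short, so that an algorithm must spread its play over many actions, is an idea from lower bounds for swap regret (Peng and Rubinstein 2024; Dagan et al. 2024).

**Organization.** Sections 2–4 set up the model. Section 5 treats the informed principal. Section 6 adds private signals to the stage game. Sections 7 and 8 treat uninformed and informed agents, and section 9 concludes. Appendix A checks the running example, appendix B analyzes the testing algorithm, appendix C extends the results to compact spaces, and appendix D contains the remaining proofs.

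## 2 Stage Game

The principal (he) chooses a policy $p\in\mathcal P$. The agent (she) sees it and chooses a response $r\in\mathcal R$. In state $y\in\mathcal Y$, she receives $U(r,p,y)\in[0,1]$ and he receives $V(r,p,y)\in[0,1]$. Until appendix C, the three sets are finite, with $n=|\mathcal P|$ and $k=|\mathcal R|$. We extend functions linearly to mixed responses and to distributions $\pi\in\Delta(\mathcal Y)$.

The agent's gain from replacing $r$ by $b$, and her suboptimality under $\pi$, are

$$
D_p(b,r,y)=U(b,p,y)-U(r,p,y),\qquad e_p(r,\pi)=\max_b D_p(b,r,\pi).
$$

Let $\alpha_p(\pi,x)$ and $\beta_p(\pi,x)$ be the minimum and maximum of $V(r,p,\pi)$ over mixed responses with $e_p(r,\pi)\le x$. Let $W(\pi)=\max_p\beta_p(\pi,0)$ be the common-prior value. The *cost of robustness* is

$$
\Delta(\pi,x)=\max_p\beta_p(\pi,x)-\max_p\alpha_p(\pi,x).
$$

**Assumption 1 (Cost of Robustness).** There is a concave, nondecreasing $\omega:[0,\infty)\to[0,\infty)$ such that $\Delta(\pi,x)\le\omega(x)$ for all $\pi$ and $x>0$.

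Assumption 2 of CHJ is the *linear case* $\omega(x)=Cx$. Here and below, we read the constants in their assumptions as uniform in $\pi$, as their bounds require. We allow other functions because the cost can be of order $\sqrt x$, for instance in persuasion (Lin and Chen 2025).

Each mechanism has a parameter $\bar\epsilon>0$. Throughout, we set

$$
\lambda=\omega(\bar\epsilon)/\bar\epsilon .
$$

Concavity gives $\omega(x)\le\lambda x$ for $x\ge\bar\epsilon$. In the linear case, $\lambda=C$ however small $\bar\epsilon$ is.

Select a robust policy $p^*(\pi)\in\arg\max_p\alpha_p(\pi,\bar\epsilon)$, and let $K_p=\{\pi:p^*(\pi)=p\}$. For finite $\mathcal P$, assumption 4 of CHJ says the following.

**Assumption 2 (Convexity).** For every $\bar\epsilon>0$, each set $K_p$ is convex.

The next lemma sharpens lemma 1 of CHJ, which has slope $1/\bar\epsilon$ where we have $\lambda$.

**Lemma 1.** *Under assumption 1, for every $\pi\in K_p$, policy $q$, and response $r$,*

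$$
V(r,q,\pi)\le W(\pi)+\lambda\big(\bar\epsilon+e_q(r,\pi)\big),\qquad V(r,p,\pi)\ge W(\pi)-\lambda\big(\bar\epsilon+e_p(r,\pi)\big).
$$

## 3 Repeated Game

Nature fixes an arbitrary sequence $y_1,\dots,y_T$. In period $t$, the principal's *mechanism* draws $p_t$ as a function of the history. The agent's *learner* chooses $r_t$ as a function of the history and $p_t$. Then $y_t$ becomes public. The learner may be tailored to the state sequence, which is how the model represents private information. If it randomizes, we condition on its coins and average at the end.

Let $\mathcal P_0\subseteq\mathcal P$ be a set of $m$ benchmarks. Besides the *actual run*, there is a *run $q$* for each $q\in\mathcal P_0$, in which the same learner faces policy $q$ in every period and responds with $r_t^q$.

**Definition 1 (Principal's Regret).**

$$
\mathrm{PR}=\max_{q\in\mathcal P_0}\frac1T\sum_{t=1}^T\big(V(r^q_t,q,y_t)-V(r_t,p_t,y_t)\big).
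$$

As in the proofs of CHJ, payoffs are evaluated at realized responses. Our mechanisms, like theirs, are *nonresponsive*: apart from the oracle of section 5, they use only past states and policies. They share one subroutine.

**Definition 2 (Tests).** A family of *tests* is a finite index set $J$ with functions $g_{t,j}:\mathcal P\times\mathcal Y\to[-G,G]$, known at the start of period $t$. It has *level* $d$ if, for every $t$ and $\pi$, some policy $p$ satisfies $g_{t,j}(p,\pi)\le d$ for all $j\in J$.

The *testing algorithm* sets $\eta=G^{-1}\sqrt{2\ln|J|/T}$. In period $t$, it forms the distribution $w_t$ on $J$ with

$$
w_{t,j}\propto\exp\Big(\eta\sum_{t'<t}g_{t',j}(p_{t'},y_{t'})\Big).
$$

It then draws $p_t$ from a distribution $\nu$ that minimizes $\max_y\mathbb E_{j\sim w_t,\,p\sim\nu}[g_{t,j}(p,y)]$.

**Lemma 2** (cf. Lee et al. 2022). *Let $\Gamma=\max_j\frac1T\sum_tg_{t,j}(p_t,y_t)$. If the tests have level $d$, then $\mathbb E[\Gamma]\le d+G\sqrt{2\ln|J|/T}$.*

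## 4 Behavioral Assumptions

The agent's *information* in period $t$ is $I_t=(p_t,r_t,(r^q_t)_{q\in\mathcal P_0})$.

**Definition 3 (Counterfactual Internal Regret).** The agent's CIR in the actual run and in run $q$ is, respectively,

$$
\max_h\frac1T\sum_tD_{p_t}(h(I_t),r_t,y_t)\quad\text{and}\quad\max_h\frac1T\sum_tD_q(h(I_t),r_t^q,y_t),
$$

where $h$ maps information to responses. We write $\mathrm{CIR}$ for the largest of these $m+1$ numbers.

The rule $h$ is chosen in hindsight. Allowing it to output mixed responses does not change the maxima.

**Assumption 3 (Bounded CIR).** On the given state sequence, $\mathbb E[\mathrm{CIR}]\le\epsilon$.

**Definition 4 (External Regret).** The agent's ER in the actual run and in run $q$ is, respectively,

$$
\max_{b:\mathcal P\to\mathcal R}\frac1T\sum_tD_{p_t}(b(p_t),r_t,y_t)\quad\text{and}\quad\max_{b'\in\mathcal R}\frac1T\sum_tD_q(b',r_t^q,y_t).
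$$

We write $\mathrm{NER}$ for the largest negative part of these $m+1$ numbers.

The next assumption says that the agent is uninformed. It is used only in section 7.

**Assumption 4 (Lower-Bounded ER).** On the given state sequence, $\mathbb E[\mathrm{NER}]\le\tilde\epsilon$.

CHJ impose both bounds on the realized play. We need them only in expectation.

## 5 Mechanism for an Informed Principal

Before $p_t$ is chosen, the *information oracle* of CHJ reports the information that each choice would generate. It thus reveals the responses $r^q_t$, along with the response $\rho_t(p)$ that the agent would give to each policy $p$ in the actual run.

CHJ maintain a separate calibrated forecast for each possible report, which is the source of their exponential factor. We instead compare the principal with one benchmark at a time.

By lemma 1, under any $\pi\in K_p$, a shortfall of $p$ relative to $q$ is explained by the agent's mistakes under these two policies. The deviations that expose those mistakes depend on $\pi$. This is an obstacle, because $\pi$ is not part of the agent's information. Convexity lets us choose mixed deviations that work on all of $K_p$.

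**Lemma 3.** *Under assumptions 1 and 2, for every $(p,r,q,r')$ there are mixed responses $b,b'$ such that*

$$
f_{p,r,q,r'}(y)=V(r',q,y)-V(r,p,y)-\lambda D_p(b,r,y)-\lambda D_q(b',r',y)
$$

*satisfies $f_{p,r,q,r'}(\pi)\le2\lambda\bar\epsilon$ for all $\pi\in K_p$.*

**Mechanism 1.** Run the testing algorithm with $J=\mathcal P_0$, $G=1+2\lambda$, and

$$
g_{t,q}(p,y)=f_{p,\rho_t(p),q,r_t^q}(y).
$$

**Theorem 1.** *Under assumptions 1–3, mechanism 1 guarantees*

$$
\mathbb E[\mathrm{PR}]\le\underbrace{2\omega(\bar\epsilon)}_{\text{cost of robustness}}+\underbrace{2\lambda\epsilon}_{\text{agent's regret}}+\underbrace{(1+2\lambda)\sqrt{\frac{2\ln m}T}}_{\text{statistical error}}.
$$

Write $s=\sqrt{2\ln m/T}$. In the linear case, $\bar\epsilon=1/T$ gives (1) without knowledge of $\epsilon$. In general, $\bar\epsilon=\epsilon+s$ gives $4\omega(\epsilon+s)+s$.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. For every $\omega$, $\epsilon\in(0,1]$, and $m,T\ge2$, there is a game with at most $m$ benchmarks, satisfying assumptions 1 and 2, in which every mechanism with an oracle has*

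$$
\mathbb E[\mathrm{PR}]\ge c\min\{1,\omega(\epsilon)+s\}
$$

*for some state sequence and some learner satisfying assumption 3.*

**Remark 1.**

1. Theorem 1 is optimal up to a factor depending only on $C$ in the linear case. For every $\omega$, it is optimal up to an absolute factor when $\epsilon\ge s$, since then $\omega(\epsilon+s)\le2\omega(\epsilon)$.

2. The exponential factor also disappears from the agent's problem. The proof uses only deviations that depend on $(p_t,r_t,r_t^q)$ for one benchmark $q$ at a time. This context takes $nk^2$ values, whereas $I_t$ takes $nk^{m+1}$.

3. Assumption 2 is unnecessary if the principal can publish a message that becomes part of $I_t$. He can then run the testing algorithm over tuples $(p,b,(b_q)_{q\in\mathcal P_0})$, publish the tuple, and use $b$ and $b_q$ as the deviations in test $q$. By lemma 1, the tuple formed by $p^*(\pi)$ and the best responses to $\pi$ certifies level $2\lambda\bar\epsilon$. The bound is unchanged.

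## 6 Stage Game with Private Signals

Without an oracle, the principal must allow for responses that are correlated with the state in ways he cannot anticipate.

An *information structure* $\gamma$ maps states to distributions over a finite set of signals. The agent sees the signal before she responds. Let $\alpha_p(\pi,\gamma,x)$ and $\beta_p(\pi,\gamma,x)$ be the principal's worst and best payoffs over her $x$-optimal strategies. Let $\phi_p(\pi,\gamma)$ be the increase in her optimal payoff due to the signal. The following is assumption 7 of CHJ.

**Assumption 5 (Alignment).** There is a constant $M\ge0$ such that, for all $\bar\epsilon,x>0$, all $\pi\in K_p$, and all $\gamma$ and $q$,

$$
\alpha_p(\pi,\bar\epsilon)-\alpha_p(\pi,\gamma,\bar\epsilon)\le M\big(\phi_p(\pi,\gamma)+\bar\epsilon\big),
$$

$$
\beta_q(\pi,\gamma,x)-\max_{p'}\beta_{p'}(\pi,x)\le M\big(\phi_q(\pi,\gamma)+x\big).
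$$

It is convenient to work with joint distributions $\mu$ of $(r,y)$. Define

$$
V_p(\mu)=\mathbb E_\mu V(r,p,y),\quad \mathrm{IR}_p(\mu)=\max_{h:\mathcal R\to\mathcal R}\mathbb E_\mu D_p(h(r),r,y),\quad \mathrm{ER}_p(\mu)=\max_b\mathbb E_\mu D_p(b,r,y),
$$

and set $\Lambda=\lambda+2M$.

**Lemma 4.** *Under assumptions 1 and 5, if $\mu$ has state marginal $\pi\in K_p$, then for every $q$,*

$$
V_q(\mu)\le W(\pi)+(\lambda+M)\bar\epsilon+\Lambda\,\mathrm{IR}_q(\mu)-M\,\mathrm{ER}_q(\mu),
$$

$$
V_p(\mu)\ge W(\pi)-(\lambda+M)\bar\epsilon-\Lambda\,\mathrm{IR}_p(\mu)+M\,\mathrm{ER}_p(\mu).
$$

For an informed agent, CHJ follow Bergemann and Morris (2013) and consider all information structures at once. Let

$$
\underline W(\pi,x)=\max_p\inf_\gamma\alpha_p(\pi,\gamma,x),\qquad\overline W(\pi,x)=\max_p\sup_\gamma\beta_p(\pi,\gamma,x).
$$

The *cost of informational robustness* is $\nabla=\overline W-\underline W$. We omit the argument $x$ when it is zero. Select a policy $p^\dagger(\pi)$ attaining $\underline W(\pi,\bar\epsilon)$, and let $K_p^\dagger=\{\pi:p^\dagger(\pi)=p\}$. With linear $\omega$, the next assumption combines assumptions 5 and 8 of CHJ.

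**Assumption 6 (Informational Robustness).** For a concave, nondecreasing $\omega\ge0$, we have $\nabla(\pi,x)\le\nabla(\pi)+\omega(x)$ for all $\pi$ and $x>0$. For every $\bar\epsilon>0$, each $K_p^\dagger$ is convex.

**Lemma 5.** *Under assumption 6, if $\mu$ has state marginal $\pi\in K^\dagger_p$, then for every $q$,*

$$
V_q(\mu)\le\overline W(\pi)+\lambda\big(\bar\epsilon+\mathrm{IR}_q(\mu)\big),\qquad V_p(\mu)\ge\underline W(\pi)-\lambda\big(\bar\epsilon+\mathrm{IR}_p(\mu)\big).
$$

## 7 Mechanism for an Uninformed Agent

The principal no longer knows the agent's responses, so his tests assume the worst responses in each state. He also does not know which responses will define her external regret in hindsight. He therefore keeps one test for each possibility.

**Lemma 6.** *Under assumptions 1, 2, and 5, for all policies $p,q$ and responses $b,b'$ there are maps $h,h':\mathcal R\to\Delta(\mathcal R)$ such that*

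$$
\begin{aligned}
\tilde f_{p,b,q,b'}(y)=\max_{r,r'}\big\{&V(r',q,y)-V(r,p,y)-\Lambda D_p(h(r),r,y)-\Lambda D_q(h'(r'),r',y)\\
&+MD_p(b,r,y)+MD_q(b',r',y)\big\}
\end{aligned}
$$

*satisfies $\tilde f_{p,b,q,b'}(\pi)\le2(\lambda+M)\bar\epsilon$ for all $\pi\in K_p$.*

**Mechanism 2.** Let $J$ consist of the triples $j=(b,q,b')$ with $b:\mathcal P\to\mathcal R$, $q\in\mathcal P_0$, and $b'\in\mathcal R$. Run the testing algorithm with $G=1+2\lambda+6M$ and $g_{t,j}(p,y)=\tilde f_{p,b(p),q,b'}(y)$.

**Theorem 2.** *Under assumptions 1–5, mechanism 2 guarantees*

$$
\mathbb E[\mathrm{PR}]\le\underbrace{2(\lambda+M)\bar\epsilon}_{\text{cost of robustness}}+\underbrace{2\Lambda\epsilon}_{\text{agent's regret}}+\underbrace{2M\tilde\epsilon}_{\text{agent's information}}+\underbrace{(1+2\lambda+6M)\sqrt{\frac{2(n+1)\ln k+2\ln m}T}}_{\text{statistical error}}.
$$

In the linear case, $\bar\epsilon=1/T$ gives (2).

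To show that $n$ cannot be replaced by $\log n$, we build a game in which the principal must divide his time among order $n$ policies. The states fluctuate on the periods assigned to each policy, and the best response in hindsight turns these fluctuations against him.

The main difficulty is to construct the learner. She cannot foresee the principal's coins, so she does not know which response will be best in hindsight. Falling short of that response violates assumption 3, and beating it violates assumption 4. We give a learner who matches it up to a logarithmic total error per policy.

**Theorem 3.** *There are absolute constants $c,C_0>0$ with the following property. For every even $n\ge4$, there is a game with $n$ policies, four responses, and two benchmarks that satisfies assumptions 1, 2, and 5 with $\omega(x)=x$ and $M=1$. In this game, for every $T\ge C_0n^3$ and every mechanism without an oracle, responsive or not, some state sequence and deterministic learner satisfy*

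$$
\mathbb E[\mathrm{CIR}],\ \mathbb E[\mathrm{NER}]\le\frac{C_0\,n\ln T}T\qquad\text{and}\qquad\mathbb E[\mathrm{PR}]\ge c\sqrt{\frac nT}.
$$

**Remark 2.** The terms $\epsilon$ and $\tilde\epsilon$ are also necessary (appendix D.6). Consider games with at most $n$ policies, at most four responses, $\omega(x)=x$, and $M=1$. For $T\ge C_0n^3$ and $\epsilon,\tilde\epsilon\in[C_0n\ln T/T,1]$, the optimal worst-case regret over this class is therefore

$$
\Theta\big(\epsilon+\tilde\epsilon+\sqrt{n/T}\big).
$$

In the game of theorem 3, an oracle reduces the regret to $O(\epsilon+T^{-1/2})$.

## 8 Mechanism for an Informed Agent

We now drop both the oracle and assumption 4. For $h:\mathcal R\to\Delta(\mathcal R)$, consider the virtual objective

$$
\psi_{p,h}(y)=\min_r\{V(r,p,y)+\lambda D_p(h(r),r,y)\}.
$$

Up to the agent's regret, its average is a lower bound on the principal's payoff, whatever she knows. The mechanism competes with all of these lower bounds on the periods assigned to each policy.

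Let $\Psi$ be the set of functions $\psi_{p,h}$ in which every probability in $h$ is a multiple of $1/T$. Then $|\Psi|\le n(T+1)^{k^2}$.

**Lemma 7.** *Under assumption 6, the following hold.*

1. *For every $\pi$, $\max_{\psi\in\Psi}\psi(\pi)\ge\underline W(\pi)-\lambda\bar\epsilon-\lambda k/T$.*
2. *For every $p$ and $\psi\in\Psi$, there is a map $h=h[p,\psi]$ with $\psi(\pi)-\psi_{p,h}(\pi)\le\lambda\bar\epsilon$ for all $\pi\in K_p^\dagger$.*

**Mechanism 3.** Let $J$ consist of the tuples $j=(\psi^p)_{p\in\mathcal P}\in\Psi^n$. Run the testing algorithm with $G=1+2\lambda$ and $g_{t,j}(p,y)=\psi^p(y)-\psi_{p,h[p,\psi^p]}(y)$.

Let $T_p$ be the number of periods with $p_t=p$, and let $\hat\pi_p$ be the empirical distribution of states in those periods.

**Theorem 4.** *Under assumptions 3 and 6, mechanism 3 guarantees that $\mathbb E[\mathrm{PR}]$ is at most*

$$
\underbrace{\mathbb E\sum_p\frac{T_p}T\nabla(\hat\pi_p)+3\omega(\bar\epsilon)}_{\text{cost of informational robustness}}+\underbrace{2\lambda\epsilon}_{\text{agent's regret}}+\underbrace{\frac{\lambda k}T+(1+2\lambda)\sqrt{\frac{2n\big(\ln n+k^2\ln(T+1)\big)}T}}_{\text{statistical error}}.
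$$

**Remark 3.** The leading term has the same form as in theorem 3 of CHJ. In the linear case, the rest is $O(\epsilon)+\tilde O(k\sqrt{n/T})$. We do not claim that this bound is optimal.

## 9 Conclusion

The amount of data needed to replace a common prior does not depend on the number of states. It is logarithmic in the number of benchmarks when the principal knows the agent's information. At high accuracy, it is linear in the number of policies when he knows only that she is uninformed.

**Further Work.** Theorems 2 and 3 leave a gap of $\sqrt{\log k}$, and theorem 3 does not cover horizons shorter than order $n^3$. For nonlinear $\omega$, we do not know whether theorem 1 is tight when $\epsilon$ is much smaller than $\sqrt{\log m/T}$. Our results are statistical: each period requires solving a zero-sum game with $|\mathcal Y|$ columns, and efficient implementation for large state spaces remains open.

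## A Special Case

In the running example, write $\pi_i=\mathbb E_\pi[y_i]$. Once $p$ is fixed, the two parties have opposed interests, so an exact best response is worst for the principal. Hence

$$
\alpha_p(\pi,x)=\frac{1+\pi_p-\max_i\pi_i}2,\qquad\alpha_p(\pi,\gamma,x)=\alpha_p(\pi,x)-\frac{\phi_p(\pi,\gamma)}2.
$$

The first maximizer of $\pi_i$ is a robust policy with value $1/2$, and this selection has convex preimages. Under any $\gamma$, an $x$-optimal agent earns at least $\max_i\pi_i-x$, so $\beta_p(\pi,\gamma,x)\le(1+x)/2$. Assumptions 1, 2, and 5 follow, with $\omega(x)=x/2$ and $M=1/2$.

## B The Testing Algorithm

Here and in appendix D, we use the minimax theorem in the following form (Sion 1958). Let $A,A'$ be nonempty convex subsets of Euclidean spaces, with $A$ compact. Let $F:A\times A'\to\mathbb R$ be continuous, convex in its first argument, and concave in its second. Then $\min_A\sup_{A'}F=\sup_{A'}\min_AF$.

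*Proof of lemma 2.* For every $\pi$, some $p$ has $\mathbb E_{j\sim w_t}g_{t,j}(p,\pi)\le d$. By the minimax theorem, the chosen $\nu$ has $\mathbb E_{j\sim w_t,p\sim\nu}g_{t,j}(p,y)\le d$ for every $y$. This settles the case $|J|=1$.

Otherwise, let $Q_t=\sum_j\exp(\eta\sum_{t'\le t}g_{t',j}(p_{t'},y_{t'}))$. By Hoeffding's lemma,

$$
\mathbb E[Q_t\mid\text{past}]=Q_{t-1}\,\mathbb E_{j\sim w_t,p\sim\nu}\,e^{\eta g_{t,j}(p,y_t)}\le Q_{t-1}e^{\eta d+\eta^2G^2/2}.
$$

Since $Q_0=|J|$ and $e^{\eta T\Gamma}\le Q_T$, Jensen's inequality gives $\mathbb E[\Gamma]\le d+\eta G^2/2+\ln|J|/(\eta T)$. Substitute the value of $\eta$. ∎

## C Generalized Results

CHJ allow $\mathcal P$ and $\mathcal R$ to be compact metric spaces, with utilities Lipschitz in $(r,p)$. The spaces are partitioned into cells of diameter at most $\delta_{\mathcal P}$ and $\delta_{\mathcal R}$. The agent's contexts and the oracle record only cells.

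Theorems 1, 2, and 4 hold in this setting, with $n$ and $k$ the numbers of cells and with an additional term $O((1+\lambda+M)\delta)$. Here $M=0$ in theorems 1 and 4, and $\delta=O(\delta_{\mathcal P}+\delta_{\mathcal R})$ is defined below.

Choose a representative of each cell. For a representative policy $p$, let $K_p$ be the convex hull of the distributions whose robust policy lies in the cell of $p$. Assumption 4 of CHJ says that, for some $\kappa$ and every mixture $\pi''$ of $\pi$ and $\pi'$,

$$
d_{\mathcal P}(p^*(\pi),p^*(\pi''))\le\kappa\,d_{\mathcal P}(p^*(\pi),p^*(\pi')).
$$

One round of pairwise mixing therefore multiplies the largest distance from a robust policy to $p$ by at most $1+2\kappa$. By Carathéodory's theorem, $\lceil\log_2|\mathcal Y|\rceil$ rounds generate the convex hull. So $d_{\mathcal P}(p^*(\pi),p)\le\kappa'\delta_{\mathcal P}$ on $K_p$, where $\kappa'=(1+2\kappa)^{\lceil\log_2|\mathcal Y|\rceil}$. The same argument applies to $K^\dagger_p$ under their assumption 8.

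The coefficient $\kappa'$ is the only place where $|\mathcal Y|$ can enter. It is a constant if the assumption is imposed on arbitrary finite mixtures, which is how CHJ apply it.

Let $\delta$ bound the change in $U$ and $V$ when the policy moves by $\kappa'\delta_{\mathcal P}$ and the response by $\delta_{\mathcal R}$. Run the mechanisms on the representative policies and responses, keeping the benchmarks $\mathcal P_0$ and the functions $W,\underline W,\overline W$ of the compact game. Three observations complete the argument.

1. The proofs of lemmas 1, 4, and 5 apply to finitely supported $\mu$ in the compact game, using near-minimizers where needed. Replacing the robust policy by $p$, and restricting deviations to representatives, changes each of $V_p,e_p,\mathrm{IR}_p,\mathrm{ER}_p$ by $O(\delta)$. The same holds for benchmarks. Thus these lemmas hold in the finite game, on the convex sets just defined, with error $O((1+\lambda+M)\delta)$.

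2. The only other property of the stage game that we use is the upper bound in (4) below. It holds with error $O((1+\lambda)\delta)$: rounding the responses in a distribution with zero internal regret changes its value by at most $\delta$ and leaves internal regret at most $\delta$.

3. Rounding the realized responses changes $\mathrm{PR}$, $\mathrm{CIR}$, and $\mathrm{NER}$ by $O(\delta)$.

## D Omitted Proofs

### D.1 Proof of Lemmas 1, 4, and 5

For $x>0$, we have $\max_p\alpha_p(\pi,x)\le W(\pi)\le\max_p\beta_p(\pi,x)$. Assumption 1 therefore implies, for $x\ge\bar\epsilon$ and $\pi\in K_p$,

$$
\max_q\beta_q(\pi,x)\le W(\pi)+\lambda x,\qquad\alpha_p(\pi,\bar\epsilon)\ge W(\pi)-\lambda\bar\epsilon. \tag{3}
$$

*Proof of lemma 1.* The upper bound is (3) with $x=\bar\epsilon+e_q(r,\pi)$.

For the lower bound, let $e=e_p(r,\pi)$ and $\theta=\bar\epsilon/(\bar\epsilon+e)$. Play $r$ with probability $\theta$ and an exact best response otherwise. This mixture has suboptimality $\theta e\le\bar\epsilon$, and the best response gives the principal at most $W(\pi)$. By (3),

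$$
\theta V(r,p,\pi)+(1-\theta)W(\pi)\ge W(\pi)-\lambda\bar\epsilon.
$$

Rearrange, using $\bar\epsilon/\theta=\bar\epsilon+e$. ∎

Given $\mu$ with state marginal $\pi$, let $\gamma_\mu$ send signal $r$ with probability $\mu(r\mid y)$. Obeying the signal is $\mathrm{IR}_p(\mu)$-optimal, and

$$
\phi_p(\pi,\gamma_\mu)=\mathrm{IR}_p(\mu)-\mathrm{ER}_p(\mu).
$$

*Proof of lemma 4.* For the upper bound, let $x=\bar\epsilon+\mathrm{IR}_q(\mu)$. By assumption 5 and (3),

$$
V_q(\mu)\le\beta_q(\pi,\gamma_\mu,x)\le W(\pi)+(\lambda+M)x+M\big(\mathrm{IR}_q(\mu)-\mathrm{ER}_q(\mu)\big).
$$

For the lower bound, let $e=\mathrm{IR}_p(\mu)$, $\phi=e-\mathrm{ER}_p(\mu)$, and $\theta=\bar\epsilon/(\bar\epsilon+e)$. Let $\mu_0$ pair $y\sim\pi$ with a constant best response, and let $\mu_\theta=\theta\mu+(1-\theta)\mu_0$.

On distributions with marginal $\pi$, the function $\mathrm{IR}_p$ is convex and $\mathrm{ER}_p$ is affine. Both vanish at $\mu_0$. Hence $\mathrm{IR}_p(\mu_\theta)\le\theta e\le\bar\epsilon$ and $\phi_p(\pi,\gamma_{\mu_\theta})\le\theta\phi$. It follows that

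$$
\theta V_p(\mu)+(1-\theta)W(\pi)\ge V_p(\mu_\theta)\ge\alpha_p(\pi,\gamma_{\mu_\theta},\bar\epsilon)\ge W(\pi)-(\lambda+M)\bar\epsilon-M\theta\phi.
$$

Thus $V_p(\mu)\ge W(\pi)-(\lambda+M)(\bar\epsilon+e)-M\phi$, which is the claim. ∎

*Proof of lemma 5.* An $x$-optimal strategy under any $\gamma$ induces a joint distribution with $\mathrm{IR}_p\le x$, because the agent could apply $h$ to her own response. Conversely, any $\mu$ with $\mathrm{IR}_p(\mu)\le x$ arises from an $x$-optimal strategy under $\gamma_\mu$. So $\inf_\gamma\alpha_p(\pi,\gamma,x)$ and $\sup_\gamma\beta_p(\pi,\gamma,x)$ are the extreme values of $V_p(\mu)$ over $\mu$ with marginal $\pi$ and $\mathrm{IR}_p(\mu)\le x$.

The quantities $\overline W(\pi,x)-\overline W(\pi)$ and $\underline W(\pi)-\underline W(\pi,x)$ are nonnegative and sum to at most $\omega(x)$. Taking $x=\bar\epsilon+\mathrm{IR}_q(\mu)$ gives the upper bound.

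For the lower bound, choose $\mu_0$ with marginal $\pi$, $\mathrm{IR}_p(\mu_0)=0$, and $V_p(\mu_0)\le\underline W(\pi)$. With $\theta=\bar\epsilon/(\bar\epsilon+\mathrm{IR}_p(\mu))$, the mixture $\theta\mu+(1-\theta)\mu_0$ has internal regret at most $\bar\epsilon$. Therefore

$$
\theta V_p(\mu)+(1-\theta)\underline W(\pi)\ge\underline W(\pi,\bar\epsilon)\ge\underline W(\pi)-\lambda\bar\epsilon.
$$

Rearrange as before. ∎

### D.2 Proof of Theorem 1

Claims about an empty $K_p$ or $K_p^\dagger$ are vacuous, and any deviations may be chosen in that case.

*Proof of lemma 3.* The expectation under $\pi$ of the expression defining $f$ is affine in $(b,b')$ and in $\pi$. Its minimum over $(b,b')$ is

$$
V(r',q,\pi)-V(r,p,\pi)-\lambda e_p(r,\pi)-\lambda e_q(r',\pi).
$$

By lemma 1, this is at most $2\lambda\bar\epsilon$ on $K_p$. Since $K_p$ is convex, the minimax theorem gives one pair $(b,b')$ that works throughout $K_p$. ∎

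*Proof of theorem 1.* The tests are bounded by $1+2\lambda$. By lemma 3, choosing $p=p^*(\pi)$ shows that they have level $2\lambda\bar\epsilon$.

Fix $q$, and let $b_t,b'_t$ be the deviations associated with $(p_t,r_t,q,r_t^q)$. Since $r_t=\rho_t(p_t)$,

$$
V(r_t^q,q,y_t)-V(r_t,p_t,y_t)=g_{t,q}(p_t,y_t)+\lambda D_{p_t}(b_t,r_t,y_t)+\lambda D_q(b_t',r_t^q,y_t).
$$

Both $b_t$ and $b'_t$ are fixed functions of $I_t$. Averaging over $t$ and maximizing over $q$ gives $\mathrm{PR}\le\Gamma+2\lambda\,\mathrm{CIR}$. Take expectations and apply lemma 2. ∎

### D.3 Proof of Theorem 2

*Proof of lemma 6.* Consider the distributions $\xi$ of $(r,r',y)$ whose state marginal lies in $K_p$. They form a convex set. Let $\mu$ and $\mu'$ be the marginals of $\xi$ on $(r,y)$ and $(r',y)$.

Take the $\xi$-expectation of the expression in braces and minimize over $(h,h')$. The expected gains from $b$ and $b'$ are at most the corresponding external regrets, so the result is at most

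$$
V_q(\mu')-V_p(\mu)-\Lambda\big(\mathrm{IR}_p(\mu)+\mathrm{IR}_q(\mu')\big)+M\big(\mathrm{ER}_p(\mu)+\mathrm{ER}_q(\mu')\big).
$$

By lemma 4, this is at most $2(\lambda+M)\bar\epsilon$. The minimax theorem gives one pair $(h,h')$ that achieves this bound for every $\xi$. Finally, let $\xi$ draw $y\sim\pi$ and take $(r,r')$ to be a maximizer in state $y$. ∎

*Proof of theorem 2.* There are $mk^{n+1}$ tests. They are bounded by $1+2\Lambda+2M=G$ and have level $2(\lambda+M)\bar\epsilon$.

Fix the realized play and a benchmark $q$. Choose $b$ and $b'$ to attain the external regrets in the actual run and in run $q$. Consider test $(b,q,b')$, and bound the maximum in period $t$ from below by its value at $(r_t,r_t^q)$.

The deviations supplied by $h$ and $h'$ are functions of $(p_t,r_t)$ and $(p_t,r^q_t)$, so each has average gain at most $\mathrm{CIR}$. The deviations $b(p_t)$ and $b'$ each have average gain at least $-\mathrm{NER}$. Since $q$ is arbitrary,

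$$
\mathrm{PR}\le\Gamma+2\Lambda\,\mathrm{CIR}+2M\,\mathrm{NER}.
$$

Take expectations and apply lemma 2. ∎

### D.4 Proof of Theorem 3

All constants in this proof are absolute, and $\|\cdot\|$ is the Euclidean norm.

**The game.** Write $n=2B+2$. There are $2B$ *ordinary* policies $(j,\sigma)$, with $j\in\{1,\dots,B\}$ and $\sigma\in\{\pm1\}$, and two benchmarks $q_1,q_2$. The responses are $0,1,2,3$. A state is $y=(w,z_1,\dots,z_{B-1})\in\{\pm1\}^B$, and we put $z_0=z_B=0$. For $p=(j,\sigma)$, define a vector indexed by responses,

$$
v^p(y)=(0,\ \sigma w,\ -z_{j-1},\ z_j),
$$

and let $U(r,p,y)=(1+v^p_r(y))/2$ and $V=1-U$. Under a benchmark, $U=0$ and $V=\frac12\mathbf 1(r=0)$.

We check the assumptions. Given $\pi$, let $j\ge1$ be the first index with $\mathbb E_\pi z_j\le0$. Let $\sigma=-1$ if $\mathbb E_\pi w>0$, and $\sigma=1$ otherwise. For $p=(j,\sigma)$, every coordinate of $v^p(\pi)$ is nonpositive. So response $0$ is optimal, and $\alpha_p(\pi,x)=1/2$. No policy has a larger worst-case value. This selection is therefore robust, and its preimages are convex.

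Under an ordinary policy, the agent can always earn $1/2$. Hence $\beta_q(\pi,\gamma,x)\le1/2+x$ for every policy $q$. For ordinary $p$, we also have $\alpha_p(\pi,x)-\alpha_p(\pi,\gamma,x)=\phi_p(\pi,\gamma)$. Assumptions 1, 2, and 5 follow, with $\omega(x)=x$ and $M=1$.

**The states.** Split the periods into consecutive blocks $1,\dots,B$, each of length at most $N=\lceil T/B\rceil$. Let $\tau\le1/2$ be a small positive constant, fixed below.

We define scenarios $i=1,\dots,B$. In each scenario, all coordinates of all states are independent and $w$ has mean zero. In a block $l\le i$, the coordinate $z_j$ ($1\le j<B$) has mean $\tau$ if $j<l$ and mean $-\tau$ if $j\ge l$. In blocks $l>i$, all means are zero.

**The learner.** Fix a mechanism. Choose a benchmark $q_*$ with $\Pr[p_1=q_*]\le1/2$. The learner answers either benchmark with response $0$ if the first policy was $q_*$, and with response $1$ otherwise. In both counterfactual runs, her response is constant and her regrets are zero. Run $q_*$ pays the principal $1/2$ per period.

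For an ordinary policy $p$, let $S^p$ be the running sum of $v^p(y_t)$ over periods with $p_t=p$. Let $X^p_r$ be the part of this sum from periods with $r_t=r$. Let $u$ count the benchmark periods answered with response $1$. At the end of the actual run, summing over ordinary $p$,

$$
\begin{aligned}
2T\cdot\mathrm{CIR}&=\sum_p\sum_r\Big(\max_bX^p_{r,b}-X^p_{r,r}\Big),\\
2T\cdot\mathrm{ER}&=\sum_p\Big(\max_bS^p_b-\sum_rX^p_{r,r}\Big),\\
2T\cdot\mathrm{PR}&\ge u+\sum_p\sum_rX^p_{r,r}.
\end{aligned}\tag{$*$}
$$

The learner tries to split each $S^p$ so that the first two lines vanish. Fix $p$ and drop the superscript. Let $H\subseteq\mathbb R^4$ be spanned by the coordinates on which $v$ is not identically zero. For $S\in H$, let $\bar S_r=\max_{b\le r}S_b\ge0$, and define

$$
\Phi_0(S)_b=\min\{S_b,0\},\qquad\Phi_r(S)_b=\min\{S_b,\bar S_r\}-\min\{S_b,\bar S_{r-1}\}\quad(r=1,2,3).
$$

A zero coordinate of $S$ is zero in every $\Phi_r(S)$, so $\Phi$ maps $H$ to $H^4$. It is $\ell$-Lipschitz for an absolute constant $\ell\ge1$.

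For $r\ge1$, every coordinate of $\Phi_r(S)$ is at most $\bar S_r-\bar S_{r-1}$, with equality at coordinate $r$. Every coordinate of $\Phi_0(S)$ is at most $0$, with equality at coordinate $0$. By telescoping,

$$
\sum_r\Phi_r(S)=S,\qquad\Phi_r(S)_r=\max_b\Phi_r(S)_b,\qquad\sum_r\Phi_r(S)_r=\max_bS_b. \tag{$**$}
$$

Thus $X=\Phi(S)$ would make both regrets zero. The learner tracks a smoothed version of this target. Set $\tau=1/(384\ell)$, let $\zeta$ be a standard Gaussian on $H$, and define

$$
\tilde\Phi(S)=\mathbb E\,\Phi(S+\zeta/\tau),\qquad Z=X-\tilde\Phi(S).
$$

When $p_t=p$, she chooses the first response $r$ that minimizes $\langle Z_r,v(y_t)\rangle$, where $Z$ is computed before period $t$.

For each fixed state sequence, this is a deterministic learner. The rule is the same in every scenario, and $r_t$ depends on no state after $y_t$. Hence, even for a responsive mechanism, $y_t$ is independent of the past and of $p_t$.

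**Lemma 8.** *In every scenario and for every ordinary $p$, with probability at least $1-T^{-3}$, the final values satisfy $\|X-\Phi(S)\|=O(\ln T)$.*

*Proof.* The map $\tilde\Phi$ is $\ell$-Lipschitz, lies within $2\ell/\tau$ of $\Phi$, and satisfies $\sum_r\tilde\Phi_r(S)=S$. In particular, $\sum_rZ_r=0$. Gaussian integration by parts shows that its second derivative in directions $a,a'$ is

$$
\tau\,\mathbb E\big[\langle\zeta,a'\rangle\,\Phi'(S+\zeta/\tau)a\big],
$$

which has norm at most $\ell\tau\|a\|\|a'\|$.

Condition on the past and on $p_t=p$, and write $v=v(y_t)$. Since $\|v\|\le2$ and $\|\mathbb Ev\|\le2\tau$, Taylor's theorem gives

$$
\big\|\mathbb E[\tilde\Phi(S+v)-\tilde\Phi(S)]\big\|\le2\ell\tau+2\ell\tau=\tfrac1{96}.
$$

The array $Z$ has at most twelve nonzero entries, so some entry satisfies $|Z_{r,b}|\ge\|Z\|/4$. Given the other coordinates of $v$, one of the two values of $v_b$ makes $|\langle Z_r,v\rangle|\ge|Z_{r,b}|$. Each value has probability at least $1/4$. Hence $\mathbb E\max_r|\langle Z_r,v\rangle|\ge\|Z\|/16$.

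The four inner products sum to zero, so their minimum is at most $-1/3$ times their largest absolute value. Thus $\mathbb E\min_r\langle Z_r,v\rangle\le-\|Z\|/48$. Writing $Z'$ for the updated array, we conclude that

$$
\mathbb E\langle Z,Z'-Z\rangle\le-\|Z\|/96,\qquad\|Z'-Z\|\le R:=2+2\ell.
$$

We finish with an exponential drift argument, as in Hajek (1982). Suppose $\|Z\|\ge96R^2$. The inequality

$$
\|Z'\|\le\|Z\|+\frac{\langle Z,Z'-Z\rangle+R^2/2}{\|Z\|}
$$

gives $\mathbb E\|Z'\|\le\|Z\|-1/192$. With $\chi=1/(96R^2)$, Hoeffding's lemma then gives $\mathbb Ee^{\chi\|Z'\|}\le e^{\chi\|Z\|}$. If instead $\|Z\|<96R^2$, then $e^{\chi\|Z'\|}=O(1)$.

Initially $\|Z\|=O(1)$, and $Z$ does not change when $p_t\ne p$. The final value therefore satisfies $\mathbb Ee^{\chi\|Z\|}=O(T)$. Apply Markov's inequality. ∎

Next, define the nonnegative quantity

$$
F=u+\sum_p\max_bS^p_b .
$$

**Lemma 9.** *If $T\ge16n^3/\tau^2$, then $\mathbb E[F]\ge\sqrt{nT}/160$ in some scenario.*

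*Proof.* The event $p_1\ne q_*$ has probability at least $1/2$ and is independent of the states. Condition on it, so that $u$ counts all benchmark periods. It suffices to find a scenario with $\mathbb E[F]\ge\sqrt{nT}/80$. We may suppose that $\mathbb E[F]\le\sqrt{nT}$ in every scenario.

For $p=(j,\sigma)$, let $T_p^-,T_p^0,T_p^+$ count its uses before, during, and after block $j$. Expectations refer to scenario $B$ unless stated otherwise.

First, few uses are early. For $j\ge2$, consider scenario $j-1$. There $v^p_2=-z_{j-1}$ has mean $\tau$ before block $j$ and mean zero from then on. So $\mathbb ES_2^p=\tau\,\mathbb ET_p^-$ in that scenario. The law of $T_p^-$ is the same in scenarios $j-1$ and $B$. Since $\sum_\sigma S_2^{(j,\sigma)}\le F$, and $T_p^-=0$ for $j=1$, summing over $j$ gives

$$
\sum_p\mathbb ET_p^-\le B\sqrt{nT}/\tau.
$$

Second, late uses do not greatly outnumber the others. Let $A_p=\max\{0,T_p^+-T_p^--T_p^0\}$, which is zero for $j=B$. For $j<B$, the sum $S_3^p$ equals $\tau(T_p^+-T_p^--T_p^0)$ plus a martingale with second moment at most $\mathbb ET_p$. Therefore

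$$
\tau\sum_p\mathbb EA_p\le\mathbb E[F]+\sum_p\sqrt{\mathbb ET_p}\le2\sqrt{nT}.
$$

Now $T_p\le2N+2T_p^-+A_p$ and $\sum_pT_p=T-u$. Setting $a_p=\mathbb E\min\{T_p,2N\}$, we obtain

$$
\sum_pa_p\ge T-(1+n/\tau)\sqrt{nT}\ge T/2.
$$

Third, spreading play in this way is costly. The sum $S^p_1$ is a martingale that takes a fair $\pm1$ step whenever $p$ is used. Let $Y_p$ be its final value when stopped after $2N$ steps. Then $\mathbb EY_p^2=a_p$.

A step from position $x$ increases the expected fourth power by $6x^2+1$. By Doob's inequality, the expected maximum square of the stopped martingale is at most $4a_p$. Hence $\mathbb EY_p^4\le6\cdot2N\cdot4a_p+a_p\le49Na_p$.

Hölder's inequality gives $\mathbb EY_p^2\le(\mathbb E|Y_p|)^{2/3}(\mathbb EY_p^4)^{1/3}$, so $\mathbb E|Y_p|\ge a_p/(7\sqrt N)$. Since $S_0^p=0$, $\mathbb ES_1^p=0$, and $|S_1^p|$ is a submartingale,

$$
\mathbb E[F]\ge\frac12\sum_p\mathbb E|S_1^p|\ge\frac12\sum_p\mathbb E|Y_p|\ge\frac T{28\sqrt N}\ge\frac{\sqrt{nT}}{80}.
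$$

The last step uses $N\le2T/B\le8T/n$. ∎

*Proof of theorem 3.* Fix the scenario from lemma 9. Let $\mathcal E$ be the event that the bound in lemma 8 fails for some $p$. Then $\Pr[\mathcal E]\le T^{-2}$. Outside $\mathcal E$, equations $(*)$ and $(**)$ give

$$
\mathrm{CIR},\ \mathrm{NER}=O(n\ln T/T),\qquad\mathrm{PR}\ge\frac F{2T}-O(n\ln T/T).
$$

All regrets are at most $1$ in absolute value, and $F\le T$. Hence

$$
\mathbb E[\mathrm{PR}]\ge\tfrac1{320}\sqrt{n/T}-O(n\ln T/T).
$$

For $T\ge C_0n^3$ with $C_0$ large, this is at least $\frac1{640}\sqrt{n/T}+1/T$.

By Markov's inequality, the sequences with $\Pr[\mathcal E\mid y_{1:T}]>1/T$ have total probability at most $1/T$. Some other sequence therefore has $\mathbb E[\mathrm{PR}\mid y_{1:T}]\ge\frac1{640}\sqrt{n/T}$. On that sequence, the expectations of $\mathrm{CIR}$ and $\mathrm{NER}$ are $O(n\ln T/T)$. Fix it, together with its learner. ∎

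### D.5 Proof of Theorem 4

*Proof of lemma 7.* Let $\mu$ range over joint distributions with state marginal $\pi$. The minimax theorem gives

$$
\max_h\psi_{p,h}(\pi)=\min_\mu\{V_p(\mu)+\lambda\,\mathrm{IR}_p(\mu)\}.
$$

Restricting to $\mathrm{IR}_p(\mu)=0$ bounds this from above, and lemma 5 bounds it from below:

$$
\max_h\psi_{p,h}(\pi)\le\underline W(\pi)\ \text{ for all }\pi,\qquad\max_h\psi_{p,h}(\pi)\ge\underline W(\pi)-\lambda\bar\epsilon\ \text{ for }\pi\in K_p^\dagger. \tag{4}
$$

Each $h(r)$ is within $\ell_1$-distance $k/T$ of a distribution on the grid. Rounding therefore changes $\psi_{p,h}$ by at most $\lambda k/T$. Taking $p=p^\dagger(\pi)$ proves part 1.

For part 2, (4) gives $\min_h\{\psi(\pi)-\psi_{p,h}(\pi)\}\le\lambda\bar\epsilon$ on the convex set $K_p^\dagger$. The expression is convex in $h$ and linear in $\pi$, so the minimax theorem applies. ∎

*Proof of theorem 4.* There are $|\Psi|^n$ tests. They are bounded by $1+2\lambda$ and have level $\lambda\bar\epsilon$.

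Choose the test in which each $\psi^p$ maximizes $\psi(\hat\pi_p)$ over $\Psi$, and write $h_p=h[p,\psi^p]$. By lemma 7 and the definition of the virtual objective,

$$
\sum_p\frac{T_p}T\underline W(\hat\pi_p)-\lambda\bar\epsilon-\frac{\lambda k}T\le\Gamma+\frac1T\sum_t\psi_{p_t,h_{p_t}}(y_t)\le\Gamma+\frac1T\sum_tV(r_t,p_t,y_t)+\lambda\,\mathrm{CIR}.
$$

For a benchmark $q$, apply the upper bound of lemma 5 to the empirical distribution of $(r_t^q,y_t)$ on the periods with $p_t=p$. That bound holds for every marginal. The weighted sum of the resulting internal regrets is at most $\mathrm{CIR}$, because $I_t$ contains $(p_t,r_t^q)$. Thus

$$
\frac1T\sum_tV(r_t^q,q,y_t)\le\sum_p\frac{T_p}T\overline W(\hat\pi_p)+\lambda\bar\epsilon+\lambda\,\mathrm{CIR}.
$$

Combine the two inequalities, take expectations, and apply lemma 2. ∎

### D.6 Proof of Proposition 1 and Remark 2

*Proof of proposition 1.* We give one game for each term and use whichever has the larger bound.

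The first game is prediction with expert advice. Take one response, $\mathcal P=\mathcal P_0=\{1,\dots,m\}$, $\mathcal Y=\{0,1\}^m$, $U=0$, and $V=y_p$. Then $\Delta=0$ and $\mathrm{CIR}=0$. The oracle reveals nothing, and choosing the first optimal policy gives convexity.

On independent uniform states, every mechanism earns $1/2$ per period in expectation. It is standard that the maximum of $m\ge2$ independent $\mathrm{Binomial}(T,1/2)$ variables has expectation at least $T/2+c'\min\{T,\sqrt{T\ln m}\}$, for an absolute constant $c'>0$ (see Cesa-Bianchi and Lugosi 2006, section 3.7; Orabona and Pál 2015). Some sequence therefore gives regret $\Omega(\min\{1,s\})$.

The second game has one state, two identical benchmark policies, and two responses. Let $\bar v=\min\{1,\omega(\epsilon)\}$. Response $0$ gives $(U,V)=(\epsilon,\bar v)$, and response $1$ gives $(0,0)$. Then $\Delta(\pi,x)=\bar v\min\{1,x/\epsilon\}\le\omega(x)$, and every learner has $\mathrm{CIR}\le\epsilon$.

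The learner plays $0$ in period one. Afterwards she plays $0$ if the first policy was $q_*$, and $1$ otherwise. The oracle's first report does not depend on $q_*$, so we can choose $q_*$ with $\Pr[p_1=q_*]\le1/2$. The expected regret is at least $\bar v(T-1)/(2T)\ge\bar v/4$. ∎

*Proof of remark 2.* Take $\omega(x)=x$ in the second game above. There is only one state, so assumption 5 holds and $\mathrm{NER}=0$. The expected regret is at least $\epsilon/4$.

For $\tilde\epsilon$, take the game of appendix D.4 with $n=4$, and multiply both utilities by $\tilde\epsilon$. The same verification gives assumptions 1, 2, and 5. Draw the states uniformly and independently. Let the learner treat benchmarks as in appendix D.4, and answer ordinary policies with a best response to the current state. Then $\mathrm{CIR}=0$ and $\mathrm{NER}\le\tilde\epsilon$.

Relative to run $q_*$, the principal never gains. He loses $\tilde\epsilon/4$ in expectation in each ordinary period. If $p_1\ne q_*$, he also loses $\tilde\epsilon/2$ in each benchmark period. Some sequence therefore gives expected regret at least $\tilde\epsilon/8$.

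Together with theorem 3, these two bounds give the lower bound in the remark. Theorem 2 gives the upper bound, since $m\le n$. ∎
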